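# Wolsey's bound for metric multi-depot routing with long routes, and the limits of path elimination constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multi-depot routing, each vehicle must return to the depot it left. This paper studies how well linear programs and polynomial-time algorithms cope with that requirement when costs satisfy the triangle inequality. For symmetric costs, it extends the 3/2 bound of Christofides and Wolsey to any number of depots, up to one additive term per route. The solution found costs at most 3/2 times any other solution, plus twice the longest edge of each route of that solution (four times if all depots must be used). The ratio thus tends to 3/2 when optimal routes are long compared with their edges. The bound has a fractional form for the three-index formulation with connectivity imposed for each depot. The integrality gap of this formulation is at most 7/4 on all symmetric metric instances (15/8 if all depots must be used). In contrast, subtour elimination constraints together with every inequality valid for path elimination alone leave a gap of exactly 2. For asymmetric metric costs and $p\ge2$ depots that must all be used, the gap is $p/2+O(1)$ with the multi-cut constraints and at most 16 with the three-index formulation.

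**Keywords:** multi-depot routing; integrality gap; approximation algorithms; traveling salesman; path elimination.

## 1 Introduction

In a multi-depot routing problem (MDRP), vehicles stationed at $p$ depots visit a set of clients at least total cost, and each vehicle ends its route where it began. Following Bektaş et al. (2017), we take one uncapacitated vehicle per depot. In the location variant (L-MDRP) a depot may stay idle, whereas in the fixed variant (F-MDRP) every depot serves a client. The usual models cover the clients by circuits and then add two separate families of inequalities. Subtour elimination constraints exclude circuits with no depot, and path elimination constraints exclude circuits with several.

The second family includes the chain barring constraints of Laporte et al. (1986), as refined by Benavent & Martínez-Sykora (2013). Bektaş et al. (2017) introduced the multi-cut constraints (MCCs), generalized them to sets of depots, and showed that a three-index formulation implies them. They asked whether the generalized MCCs are as strong as that formulation, and whether the generalization can be of real use. Bektaş et al. (2020) compare further formulations. These comparisons do not tell how far a linear programming (LP) bound can be from the optimum. With one depot and symmetric metric costs, Wolsey (1980) showed that the algorithm of Christofides (1976) and Serdyukov (1978) stays within 3/2 of the LP bound. With several depots, subtour elimination alone leaves a gap of 2 (Deppert et al. 2023). To our knowledge, no polynomially solvable relaxation has been shown to do better.

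The closest algorithmic work concerns the symmetric metric L-MDRP. The direct extension of Christofides' algorithm has ratio $2-1/p$ (Xu et al. 2011). Ratios of $3/2$ and $3/2+\varepsilon$ are known in time exponential in $p$ (Xu & Rodrigues 2015, Deppert et al. 2023). In polynomial time, Dahlmeier et al. (2026) obtain 3/2 for unweighted graphs. Zhao et al. (2026) obtain $1+1/\sqrt2$ for all metrics, measured against the integer optimum. Their algorithm can miss the optimum by a factor close to 5/3 even when the optimum is a single route with many short edges (Section 2.5).

For costs that satisfy the triangle inequality, this paper contributes the following.

(i) For the symmetric L-MDRP with any number of depots, we give a cubic-time algorithm whose output costs at most
$$\sum_h\Big(\tfrac32\,c(R_h)+2\,\ell(R_h)\Big)$$
for every solution with routes $R_1,R_2,\dots$, where $\ell(R)$ is the cost of a longest edge of $R$. For the F-MDRP the coefficient 2 becomes 4.

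(ii) We prove a fractional form of this bound for a polynomially solvable relaxation. For symmetric costs, its gap is at most 7/4 for the L-MDRP and 15/8 for the F-MDRP.

(iii) We show that no inequalities valid for path elimination alone can reduce the symmetric gap below 2, even with two depots and long routes.

(iv) For the asymmetric F-MDRP, we determine the gaps of the formulations of Bektaş et al. (2017) up to an additive constant.

We do not prove the ratio 3/2 on all instances, since the additive term matters when routes have few edges. As a worst-case approximation ratio, 7/4 is weaker than the ratio of Zhao et al. Its interest is that it is measured against an LP bound.

## 2 Rounding with Multiple Depots

The node set $V$, with $|V|=n$, consists of a set $D$ of $p$ depots and a set $C=\{1,\dots,q\}$ of clients. Rational costs $c_{ij}\ge0$ are given for all ordered pairs and satisfy the triangle inequality. Distinct nodes may be at distance zero. A *route* is a circuit with exactly one depot and at least one client. A solution of the L-MDRP is a set of node-disjoint routes covering $C$. A solution of the F-MDRP must also cover $D$, and for this variant we assume $q\ge p$.

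For a vector $x$ on the arcs, $c(x)$ is its cost and $x(S,S')$ is its total value on the arcs from $S$ to $S'$. We write $\bar S=V\setminus S$. A *circulation* is a nonnegative vector with equal inflow and outflow at each node, so it satisfies $x(S,\bar S)=x(\bar S,S)$. All points of relaxations are taken to be rational. The *gap* of a relaxation is the supremum, over instances, of the optimal cost divided by the LP bound.

### 2.1 The relaxations

There is a variable $x_{ij}\ge0$ for each arc that does not join two depots. The relaxation SEC is given by

$$x(d,C)=x(C,d)=y_d\le1\qquad\forall d\in D,\tag{1}$$
$$x(i,V)=x(V,i)=1\qquad\forall i\in C,\tag{2}$$
$$x(\bar S,S)\ge1\qquad\forall S\subseteq C,\ S\neq\emptyset,\tag{3}$$

with $y_d=1$ for all $d$ in the F-MDRP. The MCCs are

$$x(C\setminus S,D')+x(C\setminus S,S)+x(D',S)\ge\sum_{d\in D'}y_d\qquad\forall D'\subseteq D,\ \forall S\subseteq C.\tag{4}$$

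Adding (4) to SEC gives the relaxation MC, and adding it only for $|D'|=1$ gives MC1. The three-index relaxation 3I adds to SEC the requirement

$$x=\sum_{d\in D}z^d,\qquad z^d\text{ a circulation on }C\cup\{d\}.\tag{5}$$

Bektaş et al. (2017) also consider (5) with $x\ge\sum_dz^d$. This admits the same vectors $x$, because the difference is a circulation on $C$ and can be added to any $z^d$.

Let $w_i^d=z^d(V,i)$ be the extent to which depot $d$ serves client $i$, so that $\sum_dw^d_i=1$. In 3I, nothing connects this service to $d$. The relaxation DC adds to 3I the *depot connectivity constraints*

$$z^d(\bar S,S)\ge w_i^d\qquad\forall d\in D,\ \forall i\in S\subseteq C.\tag{6}$$

Constraints of this kind are standard; Böhm et al. (2025), for example, use them for routing with several paths. They can be separated with $pq$ minimum cut computations. Every solution of the MDRP gives a point of DC, with $z^d$ the route of depot $d$. In the space of $(x,y)$ we have DC $\subseteq$ 3I $\subseteq$ MC $\subseteq$ MC1 $\subseteq$ SEC.

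### 2.2 Measuring the distance to the depots

In Sections 2.2–2.5 the costs are symmetric and the variant is the L-MDRP. Call a multigraph on $V$ *feasible* if all its degrees are even and each component contains a depot. A feasible multigraph yields a solution of no larger cost. In each component with a client, follow an Euler tour from one depot and skip repeated nodes and other depots.

The *bottleneck distance* $b_i$ of client $i$ is the least $t$ such that some path from $i$ to a depot uses only edges of cost at most $t$. We number the clients so that $b_1\le\dots\le b_q$, and set
$$C_t=\{i\in C:b_i>t\}\qquad(t\ge0).$$
A client $i$ on a route $R$ has $b_i\le\ell(R)$.

A *rooted forest* gives each client $i$ one outgoing arc $e_i$, in such a way that following these arcs always leads to a depot. Doubling a rooted forest gives a feasible multigraph. The following count is similar to Lemma 4 of Zhao et al. (2026).

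**Proposition 1.** *A minimum cost rooted forest $T_0$ satisfies, for every point of SEC,*
$$c(T_0)+\int_0^\infty x(C_t,\bar C_t)\,dt\le c(x).$$

*Proof.* Fix $t$, and let $K_1,\dots,K_m$ be the components without a depot in the graph of edges of cost at most $t$. They partition $C_t$. By Kruskal's algorithm with $D$ contracted, $T_0$ has exactly $m$ edges of cost above $t$. The arcs entering $K_1,\dots,K_m$ and the arcs leaving $C_t$ form $m+1$ disjoint sets of arcs of cost above $t$. By (3), their total value is at least $m+x(C_t,\bar C_t)$. Integrating over $t$ gives the result. $\square$

### 2.3 Building a forest

The forest $T_0$ may use many depots that a good solution avoids, which makes its parities expensive to correct. We therefore charge for each arc that enters a depot. The *branch* of such an arc is the set of clients whose path to $D$ ends with it. The *height* of a branch is the largest $b_i$ among its clients. Let $h(T)$ be the sum of the heights of all branches of $T$.

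To control $c(T)+h(T)$, we eliminate the clients one at a time and give each a price. The scheme adapts the node elimination that Dezfuli et al. (2022) use for prize-collecting walks. Let $V_k=D\cup\{k,\dots,q\}$ and $c^1=c$. For $k=1,\dots,q$, define

$$\alpha_k=\min\Big\{\min_{j\in C,\ j>k}c^k_{kj},\ \ b_k+\min_{d\in D}c^k_{kd}\Big\},\tag{7}$$
$$c^{k+1}_{ij}=\min\{c^k_{ij},\ c^k_{ik}+c^k_{kj}-\alpha_k\},\tag{8}$$

where (8) applies to distinct $i,j\in V_{k+1}$ that are not both depots. Each $c^k$ is symmetric. It is also nonnegative, by induction: in (8) one of the two nodes, say $i$, is a client, and then $c^k_{ik}\ge\alpha_k$.

**Proposition 2.** *In $O(n^3)$ time one can find a rooted forest $T$ with $c(T)+h(T)\le\sum_k\alpha_k$.*

*Proof.* Start with the empty forest $T_{q+1}$ on $D$. For $k=q,\dots,1$ we turn $T_{k+1}$ into a rooted forest $T_k$ on $V_k$ such that
$$c^k(T_k)+h(T_k)\le c^{k+1}(T_{k+1})+h(T_{k+1})+\alpha_k.\tag{9}$$
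Then $T=T_1$ is as required. Call an arc $(i,j)$ of $T_{k+1}$ *indirect* if $c^{k+1}_{ij}<c^k_{ij}$.

Suppose first that no arc is indirect. Give $k$ an arc that attains the minimum in (7). If it leads to a client $j>k$, no height changes, since $b_k\le b_j$. If it leads to a depot, it creates a branch of height $b_k$. In both cases (9) holds with equality.

Otherwise, let $(i_0,j_0),\dots,(i_r,j_r)$ be the indirect arcs. Among the branches containing one of $i_0,\dots,i_r$, let $K$ have the largest height. Number the arcs so that $i_0\in K$ and the path from $j_0$ to $D$ has no indirect arc. Obtain $T_k$ by replacing each $(i_s,j_s)$ with $(i_s,k)$ and adding $(k,j_0)$.

A client whose path had no indirect arc keeps that path. Every other client now reaches $k$, then $j_0$, and then $D$ along the unchanged path of $j_0$. Hence $T_k$ is a rooted forest. The rerouted clients and $k$ join the clients of $K$ in one branch, whose height is that of $K$. All other branches can only lose clients.

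If $s\ge1$ and $j_s\in D$, the branch of $(i_s,j_s)$ differs from $K$, by the choice of $(i_0,j_0)$. This branch disappears, and its height was at least $b_k$. If there are $\nu$ such indices $s$, then
$$h(T_k)\le h(T_{k+1})-\nu b_k.$$
By (8),
$$c^k(T_k)=c^{k+1}(T_{k+1})+\alpha_k+\sum_{s=1}^r\big(\alpha_k-c^k_{kj_s}\big).$$
By (7), a term of the sum is at most $0$ if $j_s\in C$ and at most $b_k$ if $j_s\in D$. This proves (9). Each step of the elimination and of the construction takes $O(n^2)$ time. $\square$

We next compare the prices with DC. *Splitting off* two edges $\{i,k\}$ and $\{k,j\}$ replaces them with $\{i,j\}$, or deletes them if $i=j$. We use the following theorem of Lovász (1976). In a multigraph with all degrees even, the edges at any node can be split off in pairs without changing the edge-connectivity between any two other nodes. Below, the maximum of an empty set is zero.

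**Proposition 3.** *For every point of DC there are step functions $r_d$, $d\in D$, such that*
$$\max_{i\in C_t}w^d_i\ \le\ r_d(t)\ \le\ \min\{y_d,\ z^d(C_t,\bar C_t)\}\qquad\forall t\ge0,\tag{10}$$
*and $\sum_k\alpha_k\le c(x)+\Delta$, where $\Delta=\sum_d\int_0^\infty r_d(t)\,dt$.*

*Proof.* Fix $d$ and a positive integer $N$ such that $Nz^d$ is integral. Let $H_1$ be the multigraph on $C\cup\{d\}$ with $N(z^d_{ij}+z^d_{ji})$ copies of each edge $\{i,j\}$. Node $d$ has degree $2Ny_d$, and client $i$ has degree $2Nw_i^d$. By (6), the edge-connectivity between $i$ and $d$ equals the degree of $i$.

For $k=1,\dots,q$, obtain $H_{k+1}$ from $H_k$ by splitting off all edges at $k$ as in Lovász's theorem. A remaining client keeps its connectivity to $d$, so it keeps its degree. Hence a pair is deleted only if both its edges join $k$ to $d$. Let $N\rho_k$ be the number of such pairs among the $Nw^d_k$ pairs at $k$, and set $r_d(t)=\sum_{k\in C_t}\rho_k$.

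The clients outside $C_t$ are split off first. When this is done, $d$ has degree $2Nr_d(t)$, because each later client $k$ lowers that degree by $2N\rho_k$ and the final degree is zero. This degree is at most $2Ny_d$, and it is at least the connectivity $2Nw_i^d$ of each $i\in C_t$. It also equals the number of edges then leaving $C_t$. Splitting off at nodes outside $C_t$ does not increase that number, which is $2Nz^d(C_t,\bar C_t)$ in $H_1$. This proves (10).

Now compare $c^k(H_k)$ with $c^{k+1}(H_{k+1})$. By (8), no untouched edge becomes more expensive, and each replaced pair saves at least $\alpha_k$. By (7), each deleted pair saves $2c^k_{kd}\ge c^k_{kd}\ge\alpha_k-b_k$. Summing over $k$ and dividing by $N$ gives
$$c(z^d)\ \ge\ \sum_kw^d_k\alpha_k-\sum_k\rho_kb_k\ =\ \sum_kw^d_k\alpha_k-\int_0^\infty r_d(t)\,dt.$$
Summing over $d$ completes the proof. $\square$

### 2.4 Correcting parities

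Let $W$ be the set of nodes of odd degree in $T$. A *$W$-join* is an edge set whose nodes of odd degree are exactly those of $W$. Let $G_T$ be the complete graph on $V$ with costs $c$, together with one *special edge* for each client $i$. This edge is parallel to $e_i$ and costs $b_i$, however long $e_i$ may be.

The reason for this price is that a long arc can be deleted instead of doubled. Deleting tree edges and later reconnecting with doubled edges is an idea of Sebő & van Zuylen (2019) for the path version of the traveling salesman problem. Here the detached part may be reconnected to any depot.

**Proposition 4.** *From a $W$-join $J$ of $G_T$ of cost $\gamma$, one can build in $O(n^3)$ time a feasible multigraph of cost at most $c(T)+\gamma$.*

*Proof.* Start from $T$ and add the ordinary edges of $J$. For each special edge in $J$, belonging to client $i$, add a copy of $e_i$ if $c(e_i)\le b_i$, and delete $e_i$ from $T$ otherwise. All degrees are now even.

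Mark the clients whose arcs were deleted. Following the remaining arcs of $T$ shows that each component without a depot contains a marked client. While such a component exists, choose a marked client $i$ in it. By the definition of $b_i$, some edge of cost at most $b_i$ leaves the component. Add two copies of this edge and unmark $i$. If the merged component has no depot, its other part still contains a marked client. The process therefore ends with a feasible multigraph.

Each deletion saves more than $b_i$ and later causes an expense of at most $2b_i$. Thus each special edge in $J$ raises the cost by at most $b_i$. $\square$

Wolsey's analysis bounds the cost of the join by $c(x)/2$, which requires $x(S,\bar S)\ge1$. With several depots, a cut with depots on both sides can have a smaller value. The following lemma limits the total shortfall.

For distinct nodes $i,j$, let $\lambda(i,j)$ be the minimum of $x(S,\bar S)$ over the sets $S$ that separate them. For $\theta\in(0,1]$, the relation "$i=j$ or $\lambda(i,j)\ge\theta$" is an equivalence relation on $V$. We call its classes *$\theta$-classes*, and let $N_\theta(U)$ be the number of them that meet $U$.

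**Lemma.** *For every point of DC and every $U\subseteq C$,*
$$\int_0^1N_\theta(U)\,d\theta\le\sum_{d\in D}\max_{i\in U}w_i^d.$$

*Proof.* Assume $U\ne\emptyset$ and take a Gomory–Hu tree for $U$ (Gomory & Hu 1961; Schrijver 2003, Section 15.4). This is a tree on $U$ with the following property. For each tree edge $f=\{i,j\}$, some set $S_f\subseteq V$ has $x(S_f,\bar S_f)=\lambda(i,j)=:\lambda_f$ and divides $U$ in the same way as the removal of $f$.

By (2), $\lambda_f\le1$. The ends of $f$ lie in the same $\theta$-class when $\lambda_f\ge\theta$, so $N_\theta(U)\le1+|\{f:\lambda_f<\theta\}|$. The integral is therefore at most $|U|-\sum_f\lambda_f$.

Fix $d$ and root the tree at a client $i^*$ that maximizes $w^d_i$ over $U$. For any other $i\in U$, let $f$ be its parent edge. Then $S_f$ separates $i$ from $i^*$. Applying (6) to the clients on the side that does not contain $d$ gives
$$z^d(S_f,\bar S_f)\ge\min\{w_i^d,w^d_{i^*}\}=w_i^d.$$
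Summing over $i$ and then over $d$ yields $\sum_f\lambda_f\ge|U|-\sum_d\max_{i\in U}w_i^d$. $\square$

The sets $Y_\theta$ in the next proof are a fractional version of the auxiliary edge sets of Xu & Rodrigues (2015).

**Proposition 5.** *For every point of DC, with $\Delta$ as in Proposition 3, the graph $G_T$ has a $W$-join of cost at most $c(x)/2+\Delta+h(T)$.*

*Proof.* By Edmonds & Johnson (1973), it suffices to find nonnegative edge weights of at most this cost that put weight at least one on each cut $(S,\bar S)$ with $|S\cap W|$ odd.

For each $\theta\in(0,1]$, contract the $\theta$-classes and scan $e_1,\dots,e_q$ in this order, ignoring directions. Put an edge in $Y_\theta$ if its ends are not yet connected by $Y_\theta$ in the contracted graph. Give the special edge of client $i$ a weight equal to the measure of $\{\theta:e_i\in Y_\theta\}$. Give each ordinary edge $\{i,j\}$ the weight $(x_{ij}+x_{ji})/2$.

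Let $|S\cap W|$ be odd, so that some edge of $T$ crosses the cut. The ordinary edges contribute $x(S,\bar S)$. For $\theta>x(S,\bar S)$, the set $S$ is a union of $\theta$-classes. Since $Y_\theta$ connects the ends of every edge of $T$ in the contracted graph, it also crosses the cut. The special edges therefore contribute at least $1-x(S,\bar S)$, as required.

The ordinary edges cost $c(x)/2$. The special edges cost
$$\int_0^\infty\!\!\int_0^1\big|\{i\in C_t:e_i\in Y_\theta\}\big|\,d\theta\,dt.\tag{11}$$
Fix $t$ and $\theta$, and let $h_t$ be the number of branches that meet $C_t$. Contract the $\theta$-classes and all edges $e_j$ with $j\notin C_t$. These edges are scanned first, so the edges counted in (11) form a forest in the resulting graph.

Consider one such edge $e_i$. Its tail lies in $C_t$. From its head, follow $T$ until a node of $C_t\cup D$ is reached. This uses only contracted edges. If the node reached is a depot, it is the depot of the branch containing $i$. Hence the forest touches at most $N_\theta(C_t)+h_t$ contracted nodes, and has at most that many edges.

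By the Lemma and (10), the inner integral in (11) is at most $\sum_dr_d(t)+h_t$. Since $\int_0^\infty h_t\,dt=h(T)$, the value of (11) is at most $\Delta+h(T)$. $\square$

### 2.5 The location variant

The algorithm computes the forest $T$ of Proposition 2 and a minimum cost $W$-join of $G_T$, and applies Proposition 4. It then shortcuts either the resulting multigraph or the doubled forest $T_0$, whichever is cheaper. It solves no linear program.

For a point of DC, let $\beta_d=\max\{b_i:w^d_i>0\}$.

**Theorem 1.** *For the L-MDRP with symmetric metric costs, the algorithm runs in $O(n^3)$ time. For every point $(x,y,z)$ of DC, its output costs at most*
$$\min\Big\{\tfrac32\,c(x)+2\sum_{d\in D}y_d\beta_d,\ \ \tfrac74\,c(x)\Big\}.$$
*In particular, it costs at most $\sum_h\big(\tfrac32c(R_h)+2\ell(R_h)\big)$ for every solution with routes $R_1,R_2,\dots$*

*Proof.* A minimum cost join can be found in $O(n^3)$ time (Schrijver 2003, Chapter 29). By Propositions 4 and 5, and then Propositions 2 and 3, the first multigraph costs at most
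$$c(T)+h(T)+\tfrac12c(x)+\Delta\ \le\ \tfrac32c(x)+2\Delta.\tag{12}$$
By (10), $r_d(t)\le y_d$ for all $t$. Also $r_d(t)=0$ for $t\ge\beta_d$, since $z^d$ then does not meet $C_t$. Thus $\Delta\le\sum_dy_d\beta_d$, which gives the first bound.

By (10) and Proposition 1, the doubled forest costs at most $2c(x)-2\Delta$. The average of this and (12) is $\frac74c(x)$. Finally, if $z^d$ is a route $R$, then $y_d=1$ and $\beta_d\le\ell(R)$, while idle depots have $y_d=0$. $\square$

If the longest edges of the routes of some optimal solution make up at most a fraction $\varepsilon$ of its cost, the ratio is at most $3/2+2\varepsilon$. Idle depots contribute nothing, wherever they lie.

Earlier polynomial-time algorithms do not have this property. Take a cycle of $2m$ clients with edges of cost $3/2$, attach a depot to every second client by an edge of cost 1, and use shortest path costs. For large $m$ the optimum is one route, of cost $3m+2$. The algorithms of Xu et al. (2011) and Zhao et al. (2026) first select all $m$ depot edges, and may then attach each remaining client to its predecessor on the cycle. Joining the two ends of each resulting path is a minimum cost matching. The output then costs $5m$, a ratio that tends to 5/3.

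### 2.6 Extension to the fixed variant

For a point of SEC with $y_d=1$ for all $d$, define
$$\tau_d=\sum_{i\in C}x_{di}(c_{di}+c_{id}),\qquad\tau=\sum_{d\in D}\tau_d.$$
The next result does not require symmetric costs.

**Proposition 6.** *A solution of the L-MDRP can be turned, in polynomial time, into a solution of the F-MDRP whose extra cost is at most $\tau$, for every such point.*

*Proof.* Assign distinct clients $\mu(d)$ to the depots so as to minimize $\sum_d(c_{d\mu(d)}+c_{\mu(d)d})$. By (1) and (2), the values $x_{di}$ form a fractional assignment, so the minimum is at most $\tau$. Skip all assigned clients in the given routes. For each depot $d$, add the round trip to $\mu(d)$ and merge it, by a shortcut, with any remaining route of $d$. $\square$

**Theorem 2.** *For the F-MDRP with symmetric metric costs, there is a polynomial-time algorithm whose output costs at most*
$$\min\Big\{\tfrac32\,c(x)+2\sum_{d\in D}\beta_d+\tau,\ \ \tfrac{15}8\,c(x)\Big\}$$
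*for every point of DC with $y_d=1$ for all $d$. In particular, it costs at most $\sum_h\big(\tfrac32c(R_h)+4\ell(R_h)\big)$ for every solution with routes $R_1,\dots,R_p$.*

*Proof.* Theorem 1 and Proposition 6 give a solution that meets the first bound and also costs at most $\frac74c(x)+\tau$. If $z^d$ is a route $R$, then $\tau_d\le2\ell(R)$, which proves the last statement.

For a second solution, contract $D$, keeping parallel edges. Give each edge between clients the value $x_{ij}+x_{ji}$, and each edge $\{i,d\}$ the value $x_{id}$. The values sum to $q$. By (2) and (3), the edges within a nonempty $S\subseteq C$ have value at most $|S|-1$, and those within $S\cup D$ have value at most $|S|$. The vector thus lies in the spanning tree polytope. It also lies in the base polytope of the partition matroid that takes one edge at each original depot and $q-p$ edges between clients. Its cost is $c(x)-\tau/2$.

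The intersection of two matroid base polytopes is integral, and a minimum cost common base can be found in polynomial time (Edmonds 1970; Schrijver 2003, Chapter 41). Such a base is a rooted forest in which every depot has a client. Doubling and shortcutting it gives a solution of cost at most $2c(x)-\tau$. The cheaper of the two solutions costs at most $\frac12\big(\frac74+2\big)c(x)=\frac{15}8c(x)$. $\square$

## 3 Worst-Case Results for Path Elimination

Constraints (6) tie subtour elimination to the identity of the depot. This section examines what can be achieved when the two requirements are modeled separately.

A *cover* is a nonnegative integer solution of (1) and (2). Let PE be the intersection of SEC with the convex hull of the covers in which no circuit contains two depots. Circuits without a depot are allowed in these covers, so PE includes every inequality that is valid for path elimination alone. Each such cover satisfies (5), since its circuits without a depot can be given to any $z^d$. Hence PE $\subseteq$ 3I.

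### 3.1 Symmetric instances

The following result strengthens the gap of 2 that Deppert et al. (2023) found for subtour elimination.

**Theorem 3.** *For symmetric metric costs and either variant, the relaxations SEC, MC1, MC, 3I and PE all have gap exactly 2. This holds already for two depots.*

*Proof.* The upper bound for SEC follows from Proposition 1 for the L-MDRP. For the F-MDRP it follows from the second solution in the proof of Theorem 2, whose analysis uses only (1)–(3).

For the lower bound, let $m\ge3$ and place a group $K_j$ of four clients at each point $j=1,\dots,m$ of a line. Place the depot $d_1$ at $1$ and the depot $d_2$ at $m$. A solution crosses each unit interval an even number of times. At most one interval is not crossed, since clients between two such intervals would have no depot. The optimum is thus at least $2(m-2)$.

Consider two covers. In the first, the route of $d_1$ visits two clients of each of $K_1,\dots,K_m$ and returns through the other two clients of each of $K_{m-1},\dots,K_1$. The route of $d_2$ visits the two remaining clients of $K_m$. This cover costs $2(m-1)$. The second cover has one circuit on each of $K_1\cup\{d_1\},K_2,\dots,K_{m-1},K_m\cup\{d_2\}$, and costs zero.

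The first cover enters every nonempty $S\subseteq C$. If the second does not enter $S$, then $S$ is a union of groups among $K_2,\dots,K_{m-1}$, and the first cover enters $S$ at least twice. The average of the two covers therefore satisfies (3). It belongs to PE and costs $m-1$. Letting $m$ grow completes the proof. $\square$

The chain barring inequalities, numbered (30) and (31) by Bektaş et al. (2017), also exclude some circuits without a depot, so they need a separate check. Average the point above over all permutations within groups. Each client $i$ then has $x(i,D)+x(D,i)\le1/2$, and under this condition both families follow from (2) and (3). They too leave the gap at 2.

In these instances $b_i\le1$ for every client. By Theorem 1, the ratio of the L-MDRP optimum to the bound from DC is at most $3/2+O(1/m)$ on them.

### 3.2 Asymmetric instances

We use Theorem 3.2 of Christalla & Traub (2026). For any $\alpha>12+2\sqrt2$, it provides an Eulerian multiset of arcs with a depot in every component. Its cost is at most $\alpha$ times the minimum cost of a circulation satisfying (3). After shortcuts, the L-MDRP therefore has a solution of cost at most $15c(x)$ for every point of SEC. The fixed variant behaves differently.

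**Theorem 4.** *Consider the F-MDRP with $p\ge2$ depots and asymmetric metric costs.*

(i) *The gap of SEC lies between $p$ and $p+15$.*

(ii) *The gaps of MC1 and MC lie between $p/2$ and $p/2+15$.*

(iii) *The gap of 3I is at most 16.*

*Proof.* By Proposition 6, the optimum is at most $15c(x)+\tau$, so for the upper bounds it suffices to bound $\tau$.

Let $g$ be a circulation that agrees with $x$ on the arcs leaving a depot $d$, and decompose it into circuits. Each circuit uses at most one arc $(d,i)$, and if it does, it costs at least $c_{di}+c_{id}$. Hence $c(g)\ge\tau_d$. Taking $g=x$ gives $\tau\le p\,c(x)$. For a point of 3I, taking $g=z^d$ gives $\tau\le c(x)$.

For a point of MC1, each depot $d$ has a circulation $g^d\le x$ on $C\cup\{d\}$ with outflow one at $d$ (Bektaş et al. 2017, Proposition 2). For $d'\ne d$, the circulation $x-g^d$ agrees with $x$ on the arcs leaving $d'$. Thus
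$$\tau_d+\tau_{d'}\le c(g^d)+c(x-g^d)=c(x).$$
Averaging over all pairs of depots gives $\tau\le\frac p2c(x)$.

For the lower bounds, take a directed cycle with $2p$ positions. The cost from one node to another is the number of forward steps between their positions. Put a depot at each odd position, and put clients only at even positions. Every route goes around the cycle, so the optimum is at least $2p^2$.

With one client at each even position, the circuit through all nodes in order belongs to SEC and costs $2p$. This proves (i).

For (ii), put two clients at each even position. Given $D'\subseteq D$, consider the covers with two circuits that each go around once and visit one client at each even position. The first circuit visits the depots of $D'$, and the second visits the other depots. Let $x$ be the average of these covers over the $2^p$ ways of sharing the clients. It has value $1/2$ on each arc that advances one position, and $1/4$ on each arc between clients that advances two. So $x$ does not depend on $D'$, and $c(x)=4p$.

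If $0<|D'|<p$, both circuits contain a depot, which shows that $x$ satisfies (3). To verify (4) for a set $D'$, use the covers defined for that set. The depots of $D'$ divide the first circuit into $|D'|$ arc-disjoint segments that begin and end in $D'$ and otherwise visit only clients. A segment either starts with an arc from $D'$ to $S$, or enters $C\setminus S$ and later leaves it for $S\cup D'$. Each segment thus contributes at least one to the left-hand side of (4). Hence $x$ belongs to MC, and the gap is at least $2p^2/(4p)=p/2$. $\square$

Theorem 4 gives a worst-case answer to the two questions of Bektaş et al. (2017) recalled in Section 1. The basic MCCs asymptotically halve the gap, and their generalization lowers it by at most an additive constant. The whole family can be weaker than the three-index formulation by a factor proportional to $p$.

## 4 Conclusions

For symmetric metric costs, the bound of Christofides and Wolsey extends to any number of depots, up to one additive term per route. Path elimination constraints alone cannot support such a bound, whereas imposing connectivity for each depot does. Table 1 collects the gaps.

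| Relaxation | Symmetric L-MDRP | Symmetric F-MDRP | Asymmetric F-MDRP |
|---|---|---|---|
| SEC | $2$ | $2$ | $p$ to $p+15$ |
| MC1, MC | $2$ | $2$ | $p/2$ to $p/2+15$ |
| 3I, PE | $2$ | $2$ | at most $16$ |
| DC | at most $7/4$ | at most $15/8$ | at most $16$ |

Table 1: Integrality gaps for metric costs and several depots

It remains open whether the additive term in Theorem 1 can be removed, which would give the ratio 3/2 on all symmetric metric instances of the L-MDRP. We have also not tested whether constraints (6) repay their cost in a branch-and-cut algorithm.
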